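\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{ex}[lemma]{Example}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}

\title{A short proof that the Blackwell order\\ on three or more states is not a lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Bertschinger and Rauh proved that, for finite channels on a fixed input alphabet with at least three letters, neither
  the Blackwell order nor the zonotope order is a lattice. We give a short, self-contained proof. It uses four matrices
  with entries $0$, $\frac12$ and $1$. In both orders, a single comparison of row sums shows that two of them have no
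  least upper bound and that the other two have no greatest lower bound.
\end{abstract}

\section{Introduction}

Blackwell~\cite{Bl} ranked information channels by their value to a decision maker. Two channels need not be comparable
in this ranking, so one may ask whether there is a best channel below both of them, or a worst channel above both. For
two input letters these always exist. Bertschinger and Rauh showed that for more than two letters either one can fail
to exist~\cite[Proposition~16 and Theorem~19]{BR}. The purpose of this note is to simplify the proof of the negative
result. We begin with the definitions, in the notation of~\cite{BR}.

Fix a finite set $\Xcal$ of inputs. A \emph{channel} is a row stochastic matrix $\kappa\in[0,1]^{\Xcal\times\Ycal}$,
where $\Ycal$ is any finite set of outputs. We write $K(\Xcal)$ for the collection of all such channels, and $\kappa_y$
for the column of $\kappa$ with index~$y$. A \emph{decision problem} $(p,\Acal,u)$ is given by a prior $p$ on~$\Xcal$,
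a finite non-empty set $\Acal$ of actions and a reward $u:\Xcal\times\Acal\to\mathbb{R}$. An agent who sees the output
of $\kappa$ and then acts optimally earns, on average,
\[
  R(\kappa,p,u)=\sum_{y\in\Ycal}\varphi(\kappa_y),
  \qquad\text{where}\quad
  \varphi(v)=\max_{a\in\Acal}\sum_{x\in\Xcal}p(x)\,u(x,a)\,v_x .
\]

\begin{defn}
  The \emph{Blackwell order} on $K(\Xcal)$ is given by $\kappa\sqsupseteq\mu$ if $R(\kappa,p,u)\ge R(\mu,p,u)$ in every
  decision problem.
\end{defn}

This is a preorder. A \emph{least upper bound} of two elements of a preordered set is a common upper bound that lies
below every common upper bound, and a \emph{greatest lower bound} is defined dually. A preorder \emph{defines a
lattice} if every pair of elements has both.

The proof in~\cite{BR} attaches a zonotope to each channel. For two particular channels on three inputs, it lists the
eight vertices of the intersection of the two zonotopes and observes from a figure that some faces are triangles. Since
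faces of zonotopes are zonotopes, the intersection belongs to no channel. We know of no other proof of the full
statement, and recent work such as~\cite[Section~3.2]{OIL} still refers to~\cite{BR} for the failure of least upper
bounds. Related negative results for stochastic orders on $\mathbb{R}^d$ go back to M\"uller and Scarsini~\cite{MS}; we
cite that paper from memory and have not compared its examples with ours.

Section~\ref{sec:zon} recalls the zonotope order and proves the two standard implications that we need.
Section~\ref{sec:main} contains the example and the proof of the theorem, for all $|\Xcal|>2$ at once.

The theorem is due to Bertschinger and Rauh. From them we also take the idea of treating both orders and both kinds of
bounds together, by placing channels with two outputs below two given channels and showing that no zonotope fits in
between. Our contribution is the example and the argument that nothing fits. That argument computes no intersection and
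uses no facts about faces of polytopes. Blackwell's theorem is not needed either: the only outside fact in the proof is
that a point outside a compact convex set can be strictly separated from it by a hyperplane.

\section{The zonotope order}
\label{sec:zon}

\begin{defn}
  The \emph{zonotope} of a channel $\kappa$ with output set $\Ycal$ is $Z_\kappa=\{\kappa t: t\in[0,1]^{\Ycal}\}$. The
  \emph{zonotope order} on $K(\Xcal)$ is given by $\kappa\succeq\mu$ if $Z_\kappa\supseteq Z_\mu$.
\end{defn}

The set $Z_\kappa\subseteq\mathbb{R}^{\Xcal}$ is compact and convex, and it contains every column of~$\kappa$. We call
$\mu$ a \emph{garbling} of $\kappa$ if $\mu=\kappa\lambda$ for a row stochastic matrix~$\lambda$. For instance,
\emph{merging} two outputs, that is, replacing two columns by their sum, produces a garbling.

\begin{lemma}
  \label{lem:between}
  If $\trianglerighteq$ is either of the preorders $\sqsupseteq$ and $\succeq$, then
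  \begin{equation}
    \label{eq:between}
    \mu\text{ is a garbling of }\kappa
    \quad\Longrightarrow\quad \kappa\trianglerighteq\mu
    \quad\Longrightarrow\quad Z_\kappa\supseteq Z_\mu .
  \end{equation}
\end{lemma}
\begin{proof}
  The claim for $\succeq$ follows from the claim for~$\sqsupseteq$, so we prove the latter. Let $\mu=\kappa\lambda$.
  Since $\varphi$ is a maximum of linear functions,
  \[
    \sum_z\varphi(\mu_z)\le\sum_{z}\sum_{y}\lambda_{y,z}\,\varphi(\kappa_y)=\sum_y\varphi(\kappa_y),
  \]
  which is the first implication.

  For the second, take a prior $p$ with full support and a vector $c\in\mathbb{R}^{\Xcal}$. With $\Acal=\{0,1\}$ and
  $u(x,a)=a\,c_x/p(x)$, every channel $\kappa$ satisfies
  \[
    R(\kappa,p,u)=\sum_y\max(0,c\cdot\kappa_y)=\max_{v\in Z_\kappa}c\cdot v .
  \]
  If some point of $Z_\mu$ lies outside $Z_\kappa$, then a vector $c$ that separates it from $Z_\kappa$ gives
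  $R(\mu,p,u)>R(\kappa,p,u)$.
\end{proof}

\begin{rem}
  \label{rem:k}
  The first half of the proof applies to each decision problem separately. The second half needs only two actions and
  one prior with full support. Hence \eqref{eq:between} also holds for Blackwell's $k$-decision orders with $k\ge2$,
  which admit only problems with $|\Acal|\le k$, and for the comparison of channels at a fixed prior with full support.
\end{rem}

\section{The case $|\Xcal|>2$}
\label{sec:main}

Let $\Xcal=\{1,\dots,n\}$ with $n\ge3$.

\begin{ex}
  \label{ex:four}
  Consider the channels
  \[
    \alpha=\begin{pmatrix}1&0\\0&1\\ \frac12&\frac12\end{pmatrix},\quad
    \beta=\begin{pmatrix}1&0\\1&0\\ \frac12&\frac12\end{pmatrix},\quad
    \kappa^{(1)}=\begin{pmatrix}1&0&0\\0&1&0\\ \frac12&0&\frac12\end{pmatrix},\quad
    \kappa^{(2)}=\begin{pmatrix}1&0&0\\0&1&0\\ 0&\frac12&\frac12\end{pmatrix},
  \]
  where, if $n>3$, all further rows repeat the third. Merging outputs $2,3$ of $\kappa^{(1)}$, or outputs $1,3$ of
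  $\kappa^{(2)}$, gives~$\alpha$. Merging outputs $1,2$ of either one gives~$\beta$. So $\alpha$ and $\beta$ are
  garblings of both $\kappa^{(1)}$ and~$\kappa^{(2)}$.
\end{ex}

The idea is as follows. Below $\kappa^{(1)}$, input~$3$ imitates input~$1$ half of the time. Below $\kappa^{(2)}$, it
imitates input~$2$ half of the time. Above $\alpha$, inputs $1$ and $2$ share no output, so the two halves do not
overlap. No probability is then left for an output that excludes both $1$ and~$2$, but $\beta$ has such an output.

\begin{thm}
  \label{thm:main}
  Let $\Xcal$ be finite with $|\Xcal|>2$. Equip $K(\Xcal)$ with the Blackwell order, the zonotope order, or any other
  preorder satisfying~\eqref{eq:between}. Then $\alpha$ and $\beta$ have no least upper bound, and $\kappa^{(1)}$ and
  $\kappa^{(2)}$ have no greatest lower bound. In particular, none of these preorders defines a lattice.
\end{thm}
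\begin{proof}
  By Example~\ref{ex:four} and~\eqref{eq:between}, both $\alpha$ and $\beta$ lie below both $\kappa^{(1)}$
  and~$\kappa^{(2)}$. A least upper bound of the first pair, or a greatest lower bound of the second, would therefore
  be a channel $\mu$ between the two pairs. By~\eqref{eq:between} again,
  \[
    Z_\alpha\cup Z_\beta\;\subseteq\;Z_\mu\;\subseteq\;Z_{\kappa^{(1)}}\cap Z_{\kappa^{(2)}} .
  \]
  Let $r_1,r_2,r_3$ be the first three rows of~$\mu$. They are probability vectors.

  For $i=1,2$, the inequality $v_i\le2v_3$ holds for each column $v$ of $\kappa^{(i)}$, hence on $Z_{\kappa^{(i)}}$,
  and hence for each column of~$\mu$. Thus $r_1\le2r_3$ and $r_2\le2r_3$ entrywise.

  The first column of $\alpha$ equals $\mu t$ for some $t$ with entries in $[0,1]$, so $r_1\cdot t=1$ and
  $r_2\cdot t=0$. Then $t=1$ on the support of $r_1$ and $t=0$ on the support of~$r_2$. These supports are therefore
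  disjoint, and the two inequalities combine to $r_1+r_2\le2r_3$. The entries on each side sum to~$2$, so
  \[
    r_1+r_2=2r_3 .
  \]
  Hence $v_1+v_2=2v_3$ for all $v\in Z_\mu$. But $Z_\mu$ contains the second column of~$\beta$, for which $v_1=v_2=0$
  and $v_3=\frac12$. This is a contradiction.
\end{proof}

\begin{rem}
  Although the proof does not use this, the example is related to two known pictures. Let $n=3$. The set
  $Z_{\kappa^{(1)}}\cap Z_{\kappa^{(2)}}$ is the double pyramid over the square $[0,1]^2\times\{\frac12\}$ with apexes
  $(0,0,0)$ and $(1,1,1)$. It has triangular faces, so the geometric obstruction is the one found in~\cite{BR}.
  Moreover, under the uniform prior, the posteriors of $\alpha$ and of $\beta$ are the endpoints of the two diagonals
  of the quadrilateral $\{q: q_1\le2q_3,\ q_2\le2q_3\}$ in the probability simplex. This is the classical example from
  Choquet theory of a point that is a mixture of extreme points in more than one way; see~\cite{Ph} for that theory.
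\end{rem}

\end{document}
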